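# Three Regimes for Integer Weekly Container Delivery Patterns on Large Ships

Claude

*Autonomous unpublished manuscript*

## Abstract

Liner shipping planning models usually route containers in the same way every week. With continuous volumes this is known to be optimal for long-run average cost. With integer volumes it can be suboptimal, as examples with one-container ships have shown. This paper determines what happens as ships grow. Fix any network, itineraries and costs, and multiply all capacities and demands by $n$. Consider the gap in average weekly cost between the best integer plan, which may change from week to week, and the continuous optimum. We prove that, on each residue class of $n$ modulo an integer depending on the instance, this gap is eventually zero, or of exact order $n^{-1/k}$ for a positive integer $k$, or bounded between two positive constants. All three regimes and all exponents occur. In the middle regime, every optimal repetitive plan has period $\Omega(n^{1/k})$ and changes some weekly volume by $\Omega(n)$ containers. When the continuous optimum is unique and nondegenerate, the first regime can be recognized in polynomial time, and changing patterns can drive a positive gap to zero only if a determinant formed from the transit times vanishes at a root of unity.

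**Key Words:** liner shipping planning; container delivery pattern; periodic integer programming; integrality gap

## 1 Introduction

Container lines publish rotations that repeat every week and keep them for months (Meng et al., 2014). Evaluating such a network requires a decision on which cargo to accept and which ships should carry it. This container routing problem also arises inside network design and fleet deployment. The usual models have one set of variables for a typical week (Bell et al., 2013; Wang, 2013), so they prescribe one delivery pattern for all weeks.

Cargo loaded in one week occupies slots in later weeks, so this restriction is not obviously harmless. Wang et al. (2017) proved that it does not affect long-run average cost when volumes are continuous. For integer volumes they gave an example in which alternating two patterns attains the continuous optimum, and another in which no sequence of patterns does. The ships in both examples hold one container. Real ships hold thousands, and the examples do not tell us what changing patterns achieve at that scale, or what optimal plans look like.

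For a single static integer program, large right-hand sides are well understood. Gomory (1965) showed that, deep inside the cone of an optimal basis, the integrality gap is a periodic function of the right-hand side; see Ligthart (2026) for a recent periodicity result with convex objectives. Less is known when the program repeats over time. Single-commodity periodic flows have no gap (Orlin, 1984), whereas periodic integer programming is PSPACE-hard (Orlin, 1981). With unbounded variables, even the existence of a periodic integer solution is undecidable (arXiv:2612.41275, 2027). We know of no earlier counterpart of Gomory's theorem for plans that vary over time.

This paper gives one, for the order of the gap. We fix an instance and multiply its capacities and demands by $n$. Theorem 1 shows, without any nondegeneracy assumption, that on each residue class of $n$ modulo a fixed integer the gap is eventually $0$, $\Theta(n^{-1/k})$ or $\Theta(1)$. An algebraic invariant of the instance and the residue class determines the regime and the integer $k$. Theorem 2 makes this invariant explicit under rank conditions.

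The middle regime cannot occur with identical patterns, whose gap is either zero or bounded away from zero. It already appears with two three-port routes. There, for odd $n$, an identical pattern leaves at least one slot empty every week, while an optimal plan leaves only $\Theta(1/n)$ slots empty per week on average. It does so by moving a fixed fraction of a shipload between itineraries over a long cycle.

The proof represents weekly operations by a module over Laurent polynomials, as is standard in algebraic dynamics (Schmidt, 1995). The main difficulty is to exclude other rates of decay, which characteristic roots on the unit circle might produce. We do this by combining a counting argument with Baker's theorem on logarithms of algebraic numbers. Diophantine bounds were applied to such roots by Lind (1982), in counting periodic points. Our upper bound uses moment cancellation of the kind found in sigma-delta quantization (Daubechies and DeVore, 2003). The classification is similar in spirit to the integer complexity exponents of vector addition systems (Zuleger, 2020).

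Section 2 describes the routing problem and Section 3 the planning models. Section 4 proves the classification, Section 5 gives examples, and Section 6 concludes.

## 2 Container routing problem

### 2.1 Liner network and container delivery

We use the setting of Wang et al. (2017), which rests on the space-time network of Wang et al. (2016). Each route $r\in\mathcal R$ has weekly frequency, a set of legs $\mathcal I_r$, and ships of capacity $E_r$. Each origin-destination (OD) pair $(o,d)\in\mathcal W$ has weekly demand $q^{od}$, a penalty $c^{od}$ per rejected container, and a given finite set of itineraries $\mathcal H^{od}$. Capacities and demands are positive integers.

Let $\mathcal H$ be the set of all itineraries and $c_h$ the handling cost per container on $h\in\mathcal H$. The parameter $\delta_{ri}^{h\tau}$ equals 1 if a container starting itinerary $h$ in week $t$ uses leg $i$ of route $r$ in week $t+\tau$, and 0 otherwise. Here $0\le\tau\le\Gamma$, and we may assume $\Gamma\ge1$.

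### 2.2 Ship size

At *scale* $n$, the capacities are $nE_r$ and the demands are $nq^{od}$. All other data are fixed. Throughout, the positive constants $c,C,C_0,\dots$ and those in asymptotic notation may depend on the instance but not on $n$.

## 3 Planning models with identical and general patterns

### 3.1 Models and gaps

Let $x_h^t$ be the number of containers starting itinerary $h$ in week $t$, with $x_h^t=0$ for $t\le0$. The model with general patterns is

$$\text{[General-Integer]}\quad \lim_{T\to\infty}\min\frac1T\sum_{t=1}^T\Big[\sum_{h\in\mathcal H}c_hx_h^t+\sum_{(o,d)\in\mathcal W}c^{od}\Big(nq^{od}-\sum_{h\in\mathcal H^{od}}x_h^t\Big)\Big]$$

subject to the following constraints for all legs, OD pairs and weeks $1\le t\le T$:

$$\sum_{\tau=0}^\Gamma\sum_{h\in\mathcal H}\delta_{ri}^{h\tau}x_h^{t-\tau}\le nE_r,\qquad \sum_{h\in\mathcal H^{od}}x_h^t\le nq^{od},\qquad x_h^t\in\mathbb Z_+. \tag{1}$$

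Model [Identical-Integer] uses one integer pattern in every week, and [Identical-Continuous] is its linear relaxation. The latter has value $n\,OPT$, where $OPT$ is its value at scale 1. Define

$$\gamma(n)=OBJ(\text{General-Integer})-n\,OPT,\qquad \gamma_{\rm id}(n)=OBJ(\text{Identical-Integer})-n\,OPT.$$

The loss from using an identical pattern is $\gamma_{\rm id}(n)-\gamma(n)$.

Let $z$ be the lag operator, $(zx)^t=x^{t-1}$. After adding a slack variable for each leg and each OD pair, we can write (1) as

$$\mathbf A(z)x=nb,\qquad x\ge0, \tag{2}$$

where $\mathbf A(z)$ is an integer polynomial matrix. The weekly cost is a linear function of $x^t$. A *repetitive plan* is a periodic integer solution of (2), indexed by $t\in\mathbb Z$. The following proposition is the finite-state argument of Wang et al. (2017).

**Proposition 1:** $OBJ(\text{General-Integer})$ is the least mean weekly cost of a repetitive plan.

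**Proof:** Form the finite graph whose nodes are $\Gamma$ consecutive weekly patterns satisfying the demand constraints. An arc appends one week for which (1) holds. Repetitive plans are closed walks. A $T$-week solution is a walk, and it splits into cycles and a path of bounded length. Its mean cost is therefore at least the least mean cost of a cycle, minus $o(1)$. Conversely, weeks $1,\dots,T$ of a repetitive plan are feasible, because deleting earlier cargo only frees capacity. □

### 3.2 Reduced model for large ships

By strict complementarity (Goldman and Tucker, 1956), the linear program at scale 1 has a rational optimal solution $x^*$, with support $J$, and an optimal dual solution whose reduced costs $\bar c_j$ are positive exactly for $j\notin J$. Let $B(z)$ consist of the columns of $\mathbf A(z)$ in $J$, and $G(z)$ of the others.

Averaging (2) over a period shows that a repetitive plan with mean $\bar x$ costs

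$$n\,OPT+\sum_{j\notin J}\bar c_j\bar x_j. \tag{3}$$

We call a unit in a column outside $J$ a *defect*. An empty slot on a leg with a positive shadow price is an example. Rounding down the itinerary volumes of $nx^*$ and using (3) give

$$0\le\gamma(n)\le\gamma_{\rm id}(n)\le C,\qquad\text{and}\qquad \gamma_{\rm id}(n)=0\ \text{ or }\ \gamma_{\rm id}(n)\ge c. \tag{4}$$

Choose a positive integer $\omega$ with $\omega x^*$ integral. Fix $n_0\in\{1,\dots,\omega\}$ and let $n\equiv n_0\pmod\omega$. Write $x_J=(n-n_0)x_J^*+y$, and let $s$ be the remaining part of $x$. The equation in (2) becomes $By+Gs=n_0b$.

To make it homogeneous, add a coordinate $y_0\equiv1$ to $y$, add a zero row at the top of $G$, and put

$$A=\begin{pmatrix}1-z&0\\-n_0b&B(z)\end{pmatrix}.$$

Let $A$ have $m$ rows and $m'$ columns, with the added row and column numbered 0. A *reduced plan* is a periodic pair $(y,s)$ of integer sequences with

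$$Ay+Gs=0,\qquad y_0\equiv1,\qquad s\ge0. \tag{5}$$

The sign of $y$ is unrestricted. For a reduced plan of period $P$, define:

- its *weight* $w=\sum_{t=1}^P\|s^t\|_1$ and its *density* $w/P$;
- its *amplitude* $\max_t\|y^t\|_\infty$;
- its *swing* $\max_{t,t'}\|y^t-y^{t'}\|_\infty$.

**Proposition 2:** Every repetitive plan at scale $n$ gives a reduced plan of amplitude at most $Cn$. For large $n$, every reduced plan of amplitude at most $cn$ gives a repetitive plan. The mean cost of the repetitive plan exceeds $n\,OPT$ by an amount between $cw/P$ and $Cw/P$.

**Proof:** All variables in (2) are $O(n)$, and every coordinate of $x_J^*$ is positive. The last statement follows from (3). □

## 4 Comparison between identical and general patterns on large ships

Let $\Lambda=\mathbb Z[z,z^{-1}]$, and let $\Lambda_+$ consist of its elements with nonnegative coefficients. We identify a finitely supported sequence $(a^t)$ with $\sum_ta^tz^t$. We write $a_{\ge t}$ for the sequence $a$ with the terms before week $t$ set to zero, and $a_{<t}=a-a_{\ge t}$. Also, $\nu_L(X)=1+X+\dots+X^{L-1}$.

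### 4.1 Recurrences without roots of unity

We use two results from number theory.

- The absolute logarithmic height satisfies $\operatorname{ht}(\lambda^L)=L\operatorname{ht}(\lambda)$ and $\operatorname{ht}(\alpha/\beta)\le\operatorname{ht}(\alpha)+\operatorname{ht}(\beta)$. It is positive at every nonzero algebraic number that is not a root of unity (Kronecker's theorem; see Bombieri and Gubler, 2006).
- If an algebraic number $\lambda$ has modulus 1 and is not a root of unity, there is $C$ such that $|\lambda^P-1|\ge P^{-C}$ for all integers $P\ge2$. This is a standard case of Baker's theorem (Baker and Wüstholz, 1993).

**Lemma 1:** Let $f\in\Lambda$ be nonzero, with no root of unity among its zeros. There is a constant $C$, depending only on $f$, such that every integer sequence $u$ of any period $P$ satisfies

$$\#\{1\le t\le P:u^t\ne0\}\le C\sum_{t=1}^P|(fu)^t|.$$

**Proof:** We may assume that $f$ is a polynomial of degree $D$ with $f(0)\ne0$. The case $D=0$ is trivial, so let $D\ge1$.

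*Step 1: exact solutions with small entries are short.* Let $H\ge2$ and $L\ge D$. Suppose that the integers $a^0,\dots,a^L$ are not all zero, have absolute value at most $H$, and satisfy $(fa)^t=0$ for $D\le t\le L$. We claim that $L\le C_1\log H$.

Extend $a$ to a two-sided rational solution of $fa=0$. Among the monic divisors $g$ of $f$ in $\mathbb C[z]$ with $ga\ne0$, take one of largest degree. For a zero $\lambda$ of $f/g$ we have $(z-\lambda)ga=0$. Hence $(ga)^D=\lambda^{L-D}(ga)^L\ne0$.

There are finitely many choices of $g$. Thus $(ga)^D$ and $(ga)^L$ are combinations of integers bounded by $H$, with algebraic coefficients from a fixed finite set, and their heights are at most $\log H+O(1)$. It follows that $(L-D)\operatorname{ht}(\lambda)\le2\log H+O(1)$, which proves the claim.

*Step 2: reduction to simple cycles.* Regard $D$ consecutive terms of $u$ as a node, and $D+1$ consecutive terms as an arc of weight $|(fu)^t|$. One period of $u$ is a closed walk and splits into simple cycles. It suffices to show that every simple cycle, other than the loop at zero, has weight at least a constant times its length.

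So let $u\ne0$ have period $P$ and $P$ distinct nodes, and let $w$ be its weight. Since $f$ vanishes at no $P$th root of unity, the discrete Fourier transform gives $w\ge1$. It remains to find $\varepsilon>0$ for which $w\le\varepsilon P$ forces $P$ to be bounded.

*Step 3: counting.* Suppose that $P\ge2$ and $w\le\varepsilon P$, where $\varepsilon\le1$. If $\zeta^P=1$ and $|\lambda|=1$, then $|\lambda-\zeta|\ge|\lambda^P-1|/P$. Baker's theorem therefore gives $|f(\zeta)|\ge P^{-C}$ for all $P$th roots of unity $\zeta$. By Fourier inversion, $\max_t|u^t|\le P^{C+1}$.

Put $L=\lceil C_2\log P\rceil$, with $C_2$ so large that $L\ge D$ and $L>C_1\log(2P^{C+1})$. Consider the words

$$\big((fu)^{t+D},\dots,(fu)^{t+L}\big),\qquad 1\le t\le P.$$

If the words at $t$ and $t'$ agree, Step 1 applied to $a^i=u^{t+i}-u^{t'+i}$ shows that $a=0$. The nodes are distinct, so $t=t'$. Hence there are $P$ distinct words.

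Their mean $\ell_1$-norm is at most $\varepsilon L$, so at least $P/2$ of them have norm at most $2\varepsilon L$. For any $0<\theta<1$, the number of integer words of this length and of norm at most $2\varepsilon L$ is at most

$$\theta^{-2\varepsilon L}\Big(\frac{1+\theta}{1-\theta}\Big)^L.$$

Choose $\theta$, and then $\varepsilon$, so that this is at most $e^{L/(2C_2)}=O(\sqrt P)$. Then $P/2=O(\sqrt P)$, so $P$ is bounded. □

### 4.2 Plans built from oscillators

Define the finitely generated $\Lambda$-module

$$M=\Lambda^m/A\Lambda^{m'},$$

and write $[v]$ for the class of $v$. Two finite disturbances of the constraints have the same class when a finite change of $y$ converts one into the other. The *level* of $[v]$ is $v_0(1)$, which is well defined by the form of row 0 of $A$. Let $M_+$ be the set of classes $[Gp]$, where $p$ has entries in $\Lambda_+$.

An *oscillator of order* $j\ge0$ is an element $\xi\in M$ of level 1 for which there are positive integers $N,\rho$ and an element $d$ satisfying

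$$(z^N-1)^{j+1}\xi=0,\qquad (z^N-1)(\rho\xi-d)=0,\qquad d\in M_+,\quad -d\in M_+. \tag{6}$$

Informally, the first equation says that operation without defects drifts at most like $t^j$. The other conditions say that finitely many defects can reverse the drift. For $j=0$ they hold with $d=0$.

Let $k=k(n_0)$ be the least order of an oscillator, with $k=\infty$ if there is none.

**Lemma 2:** If $k=0$, there is a reduced plan of weight zero. If $1\le k<\infty$, then for every integer $L\ge1$ there is a reduced plan of amplitude $O(L^k)$ and density $O(1/L)$.

**Proof:** Suppose first that finitely supported $y'$, $p\ge0$ and $v$ satisfy

$$Ay'+Gp=(1-z^P)v,\qquad v_0(1)=1. \tag{7}$$

Put $y=\sum_{i\in\mathbb Z}z^{iP}y'$ and $s=\sum_{i\in\mathbb Z}z^{iP}p$. Then $Ay+Gs=0$. Row 0 of (7) gives $y'_0=\nu_P(z)v_0$, so $y_0\equiv1$. Thus $(y,s)$ is a reduced plan of period $P$.

Let $\xi=[v]$ be an oscillator of order $k$, and put $Z=z^N$ and $\eta=Z-1$. If $k=0$, then (7) holds for some $y'$ with $P=N$ and $p=0$.

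Now let $k\ge1$. Choose $p^\pm\ge0$ with $[Gp^\pm]=\pm d$. By (6), there are fixed $g_1,g_2,g_3\in\Lambda^{m'}$ with

$$\eta^{k+1}v=Ag_1,\qquad \eta(Gp^+-\rho v)=Ag_2,\qquad G(p^++p^-)=Ag_3.$$

In the finite ring $\mathbb Z[X]/(\rho,(X-1)^k)$, the unit $X$ has some order $o$. For $P_0=o\rho$, the sum $\nu_{P_0}(X)$ vanishes in this ring. Hence there are integer polynomials $a,F$ with

$$\nu_{P_0}(X)+\rho a(X)=(X-1)^kF(X).$$

Substitute $X=Z^L$ and multiply by $\nu_L(Z)$. This gives

$$\nu_{LP_0}(Z)+\rho a_L=\eta^kF_L,\qquad a_L=\nu_L(Z)a(Z^L),\quad F_L=\nu_L(Z)^{k+1}F(Z^L).$$

The polynomial $\eta a_L=(Z^L-1)a(Z^L)$ has bounded $\ell_1$-norm. Let $a^+,a^-\in\Lambda_+$ be its positive and negative parts, and put $p=a^+p^++a^-p^-$. Then

$$Gp=\eta a_LGp^++a^-Ag_3=\rho a_L\eta v+A(a_Lg_2+a^-g_3).$$

With $P=NLP_0$, we have $z^P-1=\nu_{LP_0}(Z)\eta$, and therefore

$$(z^P-1)v+Gp=A(F_Lg_1+a_Lg_2+a^-g_3).$$

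This is (7), with $y'=-(F_Lg_1+a_Lg_2+a^-g_3)$. The vector $p$ has bounded $\ell_1$-norm. The vector $y'$ has coefficients $O(L^k)$ and is supported in an interval of length $O(L)$. Since $P=\Theta(L)$, both bounds follow. □

### 4.3 Plans with few defects

We now show that plans of low density must contain oscillators. For a reduced plan, define

$$v_t=z^{-t}(Ay_{\ge t}+Gs_{\ge t})=-z^{-t}(Ay_{<t}+Gs_{<t}).$$

The two expressions show that $v_t$ is a polynomial vector of degree less than $\Gamma$. It is a fixed linear function of $y$ and $s$ in weeks $t-\Gamma,\dots,t-1$. The *state* $\xi_t=[v_t]$ has level 1, is periodic in $t$, and satisfies

$$\xi_t=z\xi_{t+1}+[Gs^t]. \tag{8}$$

Let $M_c$ be the submodule of elements annihilated by a power of $z^N-1$ for some $N\ge1$. Since $\Lambda$ is Noetherian, there are $N,K\ge1$ with $(z^N-1)^KM_c=0$. In particular, $M_c$ is a finitely generated abelian group. From now on, let

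$$V=M_c\otimes\mathbb Q,\qquad Z=z^N,\qquad \eta=Z-1.$$

Because $\eta$ is nilpotent on $V$, each $\nu_Q(Z)$ with $Q\ge1$ is invertible on $V$, and its inverse is a polynomial in $\eta$.

We may also assume that **$\eta M_c$ is torsion-free**. Indeed, choose $Q$ so that $\nu_Q(Z)$ annihilates the finite torsion subgroup of $M_c$, and replace $N$ by $NQ$. If $\nu_Q(Z)\eta\xi$ is a torsion element, then so is $\eta\xi$, and hence $\nu_Q(Z)\eta\xi=0$.

Call week $t$ *regular* if $\xi_t\in M_c$ and $s^{t-\Gamma}=\dots=s^t=0$.

**Lemma 3:** In every reduced plan, at most $C_0w$ weeks per period are not regular.

**Proof:** Let the row vectors $\psi_j\in\Lambda^m$ form a basis of the left kernel of $A$ over $\mathbb Q(z)$. Consider the module of those row vectors in $\Lambda^{m'}$ that lie in the row space of $A$ over $\mathbb Q(z)$. Choose finitely many generators $u_i$, and write $u_i=\mu_iA$ with $\mu_i\in\mathbb Q(z)^m$. Factor a common denominator of the $\mu_i$ as $\phi f$, where $\phi$ is a product of cyclotomic polynomials and no zero of $f\in\Lambda$ is a root of unity.

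*Step 1: a test for membership in $M_c$.* We claim that for $v\in\Lambda^m$,

$$\psi_jv=0\ \text{ and }\ \phi\mu_iv\in\Lambda\ \text{ for all }i,j\quad\Longrightarrow\quad[v]\in M_c. \tag{9}$$

The first condition gives $\phi v=Ag$ with $g\in\mathbb Q(z)^{m'}$. The second says that $u_ig\in\Lambda$ for all $i$.

Let $\pi$ be a prime element of the unique factorization domain $\Lambda$. The localization $\Lambda_{(\pi)}$ is a principal ideal domain, so $A$ has a Smith form $A=XDY$ over it, with $X,Y$ invertible. If $A$ has rank $r$, each of the first $r$ rows of $Y$ lies in the row space of $A$. After multiplication by an element not divisible by $\pi$, it is a $\Lambda$-combination of the $u_i$. Hence the first $r$ entries of $Yg$ lie in $\Lambda_{(\pi)}$, and $\phi v\in A\Lambda_{(\pi)}^{m'}$.

Thus the annihilator $\mathfrak a$ of $[\phi v]$ contains an element not divisible by $\pi$. As this holds for every $\pi$, the ideal $\mathfrak a$ contains a nonzero integer. For each prime number, it also contains an element that is nonzero modulo that prime. Consequently $\Lambda/\mathfrak a$ is finite, and $z$ has finite order in it. Since $\phi$ is a product of cyclotomic polynomials, (9) follows.

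*Step 2: most states pass the test.* The periodic integer sequences $a_i=\phi u_iy$ satisfy

$$fa_i+(\phi f\mu_i)Gs=0,\qquad\text{and also}\qquad \psi_jGs=0. \tag{10}$$

By Lemma 1, each $a_i$ is nonzero in $O(w)$ weeks per period. Fix $\Gamma_1\ge\Gamma$ exceeding the absolute values of all exponents in $f$, $(\phi f\mu_i)G$ and $\psi_jG$. For all but $O(w)$ weeks $t$ per period, $s$ and all the $a_i$ vanish on $[t-\Gamma_1,t+\Gamma_1]$.

For such a week, the identities (10) remain true with $s_{\ge t}$ and $(a_i)_{\ge t}$ in place of $s$ and $a_i$. Hence $\psi_jv_t=0$, and

$$(\phi f\mu_i)z^tv_t=f\big(\phi u_iy_{\ge t}-(a_i)_{\ge t}\big).$$

The expression in parentheses on the right is an integer sequence of finite support. Thus $\phi\mu_iv_t\in\Lambda$, and $t$ is regular by (9). □

**Lemma 4:** There is $\varepsilon>0$ such that, in any reduced plan of density less than $\varepsilon$, the state $\xi$ of each regular week satisfies $\eta(\rho\xi-d)=0$ for some integer $\rho\ge1$ and some $d$ with $\pm d\in M_+$.

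**Proof:** We may assume that the regular week is 0 and, by repeating the period, that $N$ divides $P$. Let $I$ be the set of columns of $G$ used by the plan, and let $M_I$ be the submodule generated by their classes. Put

$$U=(M_I\cap M_c)\otimes\mathbb Q\subseteq V.$$

The space $U$ is the sum of the cyclotomic primary components of $M_I\otimes\mathbb Q$, a finitely generated module over the principal ideal domain $\mathbb Q[z,z^{-1}]$. Hence there is a projection of $M_I\otimes\mathbb Q$ onto $U$ that commutes with $z$. There are finitely many sets $I$, so the constants below are uniform.

*Step 1: $\eta\xi$ lies in $\eta U$.* Put $p^*=\sum_{t=0}^{P-1}s^tz^t$ and $d^*=[Gp^*]$. By (8),

$$d^*=(1-z^P)\xi=-\nu_{P/N}(Z)\eta\xi\in M_I\cap M_c. \tag{11}$$

Inverting $\nu_{P/N}(Z)$ on $V$ shows that $\eta\xi\in U$. In $U/\eta U$, equation (11) becomes $d^*=-(P/N)\eta\xi$.

Fix a norm on this quotient. Since $z^N$ acts on it as the identity, applying the projection to $\sum_tz^t[Gs^t]$ gives $\|d^*\|\le Cw$. On the other hand, $\eta\xi$ belongs to a fixed finitely generated subgroup of the rational vector space $U/\eta U$. Such a subgroup is discrete, so $\eta\xi$ is zero there or has norm at least $c$. For small $\varepsilon$ it must be zero. Therefore both $\eta\xi$ and $d^*$ lie in $\eta U$.

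*Step 2: defects generate every direction of $U$.* Let $\mathcal D$ be the set of classes $[Gp]\in M_c$ with $p\in\Lambda_+^I$. It is closed under addition and under multiplication by $z$. We claim that it generates $U\otimes\mathbb R$ as a convex cone.

Otherwise some nonzero linear functional $\lambda$ is nonnegative on $\mathcal D$. Let $j$ be the largest integer for which $\lambda'=\lambda\eta^j$ is nonzero. For $d\in\mathcal D$ and every integer $a\ge0$,

$$0\le\lambda(Z^ad)=\sum_{i=0}^j\binom ai\lambda(\eta^id).$$

Letting $a\to\infty$ gives $\lambda'(d)\ge0$. Moreover, $\lambda'$ vanishes on $\eta U$.

Take any $e\in M_I\cap M_c$, and write $e=[Gp]$ with $p\in\Lambda^I$. Every coordinate of $p^*$ in $I$ is nonzero and nonnegative. Hence $p+gp^*\ge0$ for some $g\in\Lambda_+$, so $e+gd^*\in\mathcal D$. Since $gd^*\in\eta U$, we obtain $\lambda'(e)\ge0$. The same holds for $-e$, so $\lambda'=0$. This contradiction proves the claim.

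*Step 3: choice of $d$.* By Step 1, there is $\delta\in U$ with $\eta\delta=\eta\xi$ in $V$. By Step 2 and Carathéodory's theorem, both $\delta$ and $-\delta$ are nonnegative rational combinations of elements of $\mathcal D$. So for some integer $\rho\ge1$ there are $d,d'\in\mathcal D$ with images $\rho\delta$ and $-\rho\delta$ in $V$.

Multiply $\rho,d,d'$ by the order of the torsion subgroup of $M_c$. Then $d'=-d$. Finally, $\eta(\rho\xi-d)$ is a torsion element of $\eta M_c$, and hence is zero. □

**Lemma 5:** If $k=\infty$, every reduced plan has density at least $c$. If $1\le k<\infty$, every reduced plan of swing $S$ has density at least $c(1+S)^{-1/k}$.

**Proof:** Take $\varepsilon$ as in Lemma 4 and smaller than $1/(4C_0KN)$. We need only consider plans of density less than $\varepsilon$. Such a plan has regular weeks by Lemma 3. Their states are oscillators of order at most $K-1$ by Lemma 4. This proves the first statement.

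Let $1\le k<\infty$. Then $w>0$, since otherwise (8) gives $(z^P-1)\xi_t=0$ and $k=0$. By Lemma 3, there is a run of at least $P/(C_0w)-1$ consecutive regular weeks. Put

$$L=\Big\lfloor\frac{P}{2C_0KNw}\Big\rfloor\ge cP/w.$$

If $t$ is the last week of the run and $\xi=\xi_t$, then (8) gives $\xi_{t-iNL}=Z^{iL}\xi$ for $0\le i\le K$, and all these weeks are regular.

Let $j<K$ be the largest integer with $\eta^j\xi\ne0$. By Lemma 4, $\xi$ is an oscillator of order $j$, so $j\ge k\ge1$. Now

$$\sum_{i=0}^j(-1)^{j-i}\binom ji\xi_{t-iNL}=(Z^L-1)^j\xi=L^j\eta^j\xi. \tag{12}$$

Fix a norm on $V$. The group $\eta M_c$ is finitely generated and torsion-free, so the right side of (12) has norm at least $cL^k$.

The coefficients on the left sum to zero. In a regular week, $v_t$ is a fixed linear function of the preceding $\Gamma$ values of $y$. Hence the left side is the class of a polynomial vector of degree less than $\Gamma$ with coefficients $O(S)$. Applying a fixed linear projection of $M\otimes\mathbb Q$ onto $V$ shows that its norm is $O(S)$. Thus $L^k\le CS$, and the second statement follows. □

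### 4.4 The three regimes

Lemmas 2 and 5 give the main result.

**Theorem 1:** Fix any instance and any residue class $n_0$ modulo $\omega$, and let $k$ be the least order of an oscillator. For all sufficiently large $n$ in this class:

1. If $k=0$, then $\gamma(n)=0$. Some optimal repetitive plan has period $O(1)$ and stays within $O(1)$ of $nx^*$.
2. If $1\le k<\infty$, then $\gamma(n)=\Theta(n^{-1/k})$. Every optimal repetitive plan has period $\Omega(n^{1/k})$, and has an itinerary whose volumes in two weeks differ by $\Omega(n)$.
3. If $k=\infty$, then $\gamma(n)=\Theta(1)$.

In the second and third regimes, $\gamma_{\rm id}(n)=\Theta(1)$.

**Proof:** By Propositions 1 and 2, we can work with reduced plans. If $k=0$, Lemma 2 supplies a fixed reduced plan of weight zero, which gives a repetitive plan for all large $n$. If $k=\infty$, Lemma 5 gives the lower bound and (4) gives the upper bound.

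Let $1\le k<\infty$. Lemma 2, with $L$ a small multiple of $n^{1/k}$, gives $\gamma(n)=O(n^{-1/k})$. Every repetitive plan has swing $O(n)$, so Lemma 5 gives the matching lower bound.

An optimal plan has $w\ge1$ and $w/P=O(n^{-1/k})$, so $P=\Omega(n^{1/k})$. By Lemma 5, its swing is $\Omega(n)$. Slack variables are affine functions of itinerary volumes, with fixed linear coefficients, so some itinerary volume also varies by $\Omega(n)$. The last statement follows from (4). □

### 4.5 Identifying the regime

Let $\kappa$ be the least $j\ge0$ for which

$$B(z)y=n_0b \tag{13}$$

has a two-sided integer solution, of unrestricted sign, annihilated by $(z^N-1)^{j+1}$ for some $N\ge1$. In other words, the solution is a polynomial of degree at most $j$ on each residue class of weeks modulo $N$. Put $\kappa=\infty$ if there is no such solution.

**Theorem 2:**

(a) For every instance, $k\ge\kappa$, and $k=0$ if and only if $\kappa=0$.

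(b) If $B(z)$ has full row rank for every real $z>0$, then $k=\kappa$.

(c) Suppose that the continuous optimum is unique and nondegenerate, so that $B$ is square and $\Delta(z)=\det B(z)$ satisfies $\Delta(1)\ne0$. Then $\kappa$ can be computed from $B$ and $n_0b$ in polynomial time, with $\Gamma$ written in unary. If no zero of $\Delta$ is a root of unity, then $k=0$ when $n_0x^*$ is integral and $k=\infty$ otherwise.

**Proof:** (a) Let $[v]$ be an oscillator of order $j$, so that $(z^N-1)^{j+1}v=Ag$ for some $N$ and $g$. Expand $g/(z^N-1)^{j+1}$ in increasing powers of $z$. The resulting integer sequence $y$ satisfies $Ay=v$.

For large $t$, it agrees with a two-sided integer sequence $\tilde y$ annihilated by $(z^N-1)^{j+1}$. The sequence $A\tilde y$ obeys the same recurrence and is eventually zero, so it is zero. Row 0 gives $\tilde y_0\equiv v_0(1)=1$. Hence $\kappa\le j$.

Conversely, suppose that $\kappa$ is finite. Take a corresponding solution of (13) and add the coordinate $y_0\equiv1$. Then $\xi=[Ay_{\ge0}]$ has level 1 and satisfies $(z^N-1)^{\kappa+1}\xi=0$. If $\kappa=0$, it is an oscillator of order 0.

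(b) We may assume that $\kappa$ is finite. Take $\xi$ as just constructed. The constant integer sequence $y^*=(\omega,\omega n_0x_J^*)$ satisfies $Ay^*=0$. Thus $\xi^*=[Ay^*_{\ge0}]$ has level $\omega$ and satisfies $(z-1)\xi^*=0$. The element $d=\omega\xi-\xi^*$ has level 0, and $(z^N-1)(\omega\xi-d)=0$. It remains to show that every element of level 0 lies in $M_+$.

By subtracting a multiple of column 0, we can represent such an element by a vector whose entry in row 0 is zero. It is therefore a $\Lambda$-combination of the classes $[e_i]$ of the slack columns. Each slack column belongs to $B$, in which case $[e_i]=0$, or to $G$. So $[e_i]\in M_+$.

The polynomial $\det(BB^{\mathsf T})$ annihilates every $[e_i]$ and is positive on $(0,\infty)$. By Pólya's theorem (Hardy et al., 1952, Theorem 56), its product $\Phi$ with a sufficiently high power of $1+z$ has nonnegative coefficients. If $z^a$ occurs in $\Phi$, then

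$$-[e_i]=z^{-a}(\Phi-z^a)[e_i]\in M_+.$$

Thus $\pm d\in M_+$, and $k\le\kappa$.

(c) Let $\phi$ be the product of the distinct cyclotomic factors of $\Delta$, and let $\sigma$ be their largest multiplicity, with $\sigma=0$ if there are none. Suppose that a solution of (13) is annihilated by $(z^N-1)^{j+1}$. Then $y-n_0x_J^*$ is annihilated by both $\Delta$ and $(z^N-1)^{j+1}$. It is therefore annihilated by their greatest common divisor, and hence by $\phi^{\min(j+1,\sigma)}$.

If $\sigma=0$, it follows that $y=n_0x_J^*$. Together with (a), this proves the last statement.

If $\sigma\ge1$, we need only test $j=0,\dots,\sigma-1$. We have $\kappa\le j$ exactly when (13) has an integer solution annihilated by $\Psi=(z-1)\phi^{j+1}$. The leading and constant coefficients of $\Psi$ are $\pm1$, so any $\deg\Psi$ consecutive integer vectors extend uniquely to an integer solution of $\Psi y=0$. The sequence $By-n_0b$ obeys the same recurrence, so it suffices to impose (13) in $\deg\Psi$ consecutive weeks.

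This is a system of linear Diophantine equations of polynomial size. Both factoring $\Delta$ and solving such systems take polynomial time (Lenstra et al., 1982; Kannan and Bachem, 1979). □

## 5 Examples

In all examples, handling costs are zero and every OD pair has one itinerary and demand 2 at scale 1. The demand constraints are slack at the continuous optimum.

### 5.1 An example of every rate $n^{-1/k}$

**Example 1:** Take $R$ routes, each with one ship of capacity 1. Route $i$ calls at ports $A_i,B_i,C_i$ on Monday, Wednesday and Friday, and $C_i=A_{i+1}$ for $i<R$. Each route has three itineraries:

- $\alpha_i$ goes from $A_i$ to $C_i$ and, if $i<R$, continues on the next Monday from $A_{i+1}$ to $B_{i+1}$;
- $\beta_i$ goes from $B_i$ to $A_i$;
- $\chi_i$ goes from $C_i$ to $B_i$.

The penalty for rejecting a container equals the number of legs in its itinerary. Up to a constant, the mean cost is then the mean number of empty slots. With $\alpha_0=0$, all ships are full exactly when

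$$\alpha_i+z\chi_i+z\alpha_{i-1}=n,\qquad \alpha_i+\beta_i=n,\qquad \beta_i+\chi_i=n.$$

These equations give $\chi_i=\alpha_i$ and $(1+z)\alpha_i+z\alpha_{i-1}=n$. The continuous optimum is unique and nondegenerate, with $\alpha_1^*=1/2$ and $\alpha_i^*=(1-\alpha_{i-1}^*)/2$. Thus $\alpha_i^*$ has denominator exactly $2^i$. Also $\Delta=\pm(1+z)^R$, so $k=\kappa$ by Theorem 2(b).

Let $n$ be an odd multiple of $2^j$, where $0\le j<R$. Write $\alpha_i^t=n\alpha_i^*+(-1)^tp_i(t)$, with $p_0=0$. The equations become

$$p_i(t)-p_i(t-1)=p_{i-1}(t-1).$$

So each $p_i$ is a polynomial, and the degree rises by one at every step after the first nonzero $p_i$. Since $n\alpha_{j+1}^*$ is not an integer, $p_{j+1}\ne0$, and so $\kappa\ge R-1-j$. Equality is attained by taking $p_1=\dots=p_j=0$ and $p_{j+1}=1/2$, and solving the remaining recurrences from integer initial volumes. Therefore

$$\gamma(n)=\Theta\big(n^{-1/(R-1-j)}\big)\ \text{ if }j<R-1,\qquad \gamma(n)=0\ \text{ for large }n\text{ if }j=R-1.$$

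In both cases $\gamma_{\rm id}(n)\ge1$. Every exponent thus occurs with at most one transshipment per container. The case $R=1$ is a scaled form of the alternating example of Wang et al. (2017). The case $R=2$ with odd $n$ is the example described in the introduction. □

### 5.2 An example of a gap that does not vanish

**Example 2:** Let $f(z)=\sum_{i=1}^pz^{\tau_i}$ be any polynomial with nonnegative integer coefficients and $p=f(1)\ge2$. A main route calls at ports $0,1,\dots,p$ within one week, and a shuttle sails between ports $H$ and $H'$. Both have capacity 1. For $1\le i\le p$, a feeder of capacity 2 connects port $i$ to $H$.

Itinerary $u_0$ goes from $0$ to $p$ and has penalty $p$. Itinerary $u_i$ goes from $i-1$ through $i$ and $H$ to $H'$ and has penalty 2. Its feeder is timed so that the cargo leaves $H$ exactly $\tau_i+1$ weeks after the week of loading.

The continuous optimum fills the $p$ outbound main legs and the outbound shuttle leg:

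$$u_0+u_i=n\quad(1\le i\le p),\qquad \sum_{i=1}^pz^{\tau_i+1}u_i=n.$$

It is unique and nondegenerate, with $u_i^*=1/p$ for $i\ge1$, and $\Delta=\pm zf(z)$. If no zero of $f$ is a root of unity, Theorem 2(c) gives $\gamma(n)=\Theta(1)$ whenever $p$ does not divide $n$.

The choice $f=2$ gives three pairwise conflicting itineraries. The choice $f=2+z+2z^2$ has both zeros on the unit circle. They are not algebraic integers, so they are not roots of unity. Hence the case of Lemma 1 that uses Baker's theorem does arise in liner networks. □

### 5.3 An example of a long period in the first regime

**Example 3:** For each prime $p\le X$, take a separate copy of Example 2 with $f=\nu_p(z)$, and let $n$ be coprime to all these primes. In the copy for $p$, a plan has no defects exactly when $u_1=\dots=u_p$, $u_0=n-u_1$, and every $p$ consecutive values of $u_1$ sum to $n$.

This can be arranged with the values $\lfloor n/p\rfloor$ and $\lceil n/p\rceil$, so $\gamma(n)=0$. Every such sequence has least period $p$. The period of every optimal repetitive plan is therefore divisible by $\prod_{p\le X}p$. This product is exponential in $X$, although the network has size polynomial in $X$. □

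## 6 Conclusions

For a fixed instance with capacities and demands multiplied by $n$, the gap of the best integer plan has only three possible behaviors on each residue class of $n$. It is eventually zero, decays as $n^{-1/k}$, or stays between two positive constants. The proof needs no nondegeneracy assumption, and Lemmas 1–5 hold for arbitrary integer polynomial matrices $B$ and $G$.

The loss from an identical pattern remains bounded as ships grow, which agrees with the practical advice of Wang et al. (2017). In the first two regimes, however, that loss is asymptotically the whole integrality gap of the identical model. In the second regime, exact optimality requires ever longer cycles and changes in volume proportional to ship size, so a small cost difference does not mean that optimal plans are nearly identical from week to week.

We have not determined the limiting value of the gap in the third regime, and our constants are not uniform over networks. We compute $k$ in polynomial time only when the continuous optimum is unique and nondegenerate and $\Delta$ has no positive real zero. An efficient method for the remaining instances is left open.

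## References

Baker, A., Wüstholz, G., 1993. Logarithmic forms and group varieties. Journal für die reine und angewandte Mathematik 442, 19–62.

Bell, M.G.H., Liu, X., Rioult, J., Angeloudis, P., 2013. A cost-based maritime container assignment model. Transportation Research Part B 58, 58–70.

Bombieri, E., Gubler, W., 2006. Heights in Diophantine Geometry. Cambridge University Press.

Daubechies, I., DeVore, R., 2003. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. Annals of Mathematics 158 (2), 679–710.

Goldman, A.J., Tucker, A.W., 1956. Theory of linear programming. In: Linear Inequalities and Related Systems. Princeton University Press, 53–97.

Gomory, R.E., 1965. On the relation between integer and noninteger solutions to linear programs. Proceedings of the National Academy of Sciences 53 (2), 260–265.

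Hardy, G.H., Littlewood, J.E., Pólya, G., 1952. Inequalities, 2nd ed. Cambridge University Press.

Kannan, R., Bachem, A., 1979. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. SIAM Journal on Computing 8 (4), 499–507.

Lenstra, A.K., Lenstra, H.W., Lovász, L., 1982. Factoring polynomials with rational coefficients. Mathematische Annalen 261, 515–534.

Ligthart, K., 2026. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330.

Lind, D.A., 1982. Dynamical properties of quasihyperbolic toral automorphisms. Ergodic Theory and Dynamical Systems 2 (1), 49–68.

Meng, Q., Wang, S., Andersson, H., Thun, K., 2014. Containership routing and scheduling in liner shipping: overview and future research directions. Transportation Science 48 (2), 265–280.

Orlin, J.B., 1981. The complexity of dynamic languages and dynamic optimization problems. Proceedings of the 13th ACM Symposium on Theory of Computing, 218–227.

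Orlin, J.B., 1984. Minimum convex cost dynamic network flows. Mathematics of Operations Research 9 (2), 190–207.

Schmidt, K., 1995. Dynamical Systems of Algebraic Origin. Birkhäuser.

Termination is undecidable for linear constraint loops over the integers, 2027. Preprint, arXiv:2612.41275.

Wang, S., 2013. Essential elements in tactical planning models for container liner shipping. Transportation Research Part B 54, 84–99.

Wang, S., Liu, Z., Qu, X., 2017. Weekly container delivery patterns in liner shipping planning models. Maritime Policy & Management 44 (4), 442–457.

Wang, S., Meng, Q., Lee, C.Y., 2016. Liner container assignment model with transit-time-sensitive container shipment demand and its applications. Transportation Research Part B 90, 135–155.

Zuleger, F., 2020. The polynomial complexity of vector addition systems with states. In: Foundations of Software Science and Computation Structures, LNCS 12077. Springer, 622–641.
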